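# How Far Does One Wrong Comparison Spread? Error Propagation in Random-Order Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker that consults a noisy oracle can save queries by deducing comparisons through transitivity, but a wrong answer then corrupts the deductions that use it. Under the quicksort order, one wrong answer costs about two inversions on average. We determine the cost when the pairs of $n$ keys are instead taken in uniformly random order. A wrong answer on two keys $d$ ranks apart is accepted with probability $\Theta(\log d/d)$, and it then inverts $\Theta(d^2/\log^4d)$ pairs on average. The error amplification is therefore $\Theta(n/\log^3n)$. The logarithmic powers come from a conserved quantity in a competition between two growing sets of keys. We also allow many interacting errors. If each answer is wrong independently with probability $\varepsilon\in[1/n,1/2]$, the expected fraction of inverted pairs lies between two negative powers of $\log(2/\varepsilon)$, up to absolute constants. Quicksort inverts an $O(\varepsilon)$ fraction.

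## 1 INTRODUCTION

Transitivity lets a ranker skip most comparisons. Once it has accepted that $A$ precedes $B$ and that $B$ precedes $C$, it need not ask about $A$ and $C$. Rankers built on large language models (LLMs) use such deductions to reduce cost (Agrawal et al., 2026).

The same deductions carry errors. Take four keys with true order $1,2,3,4$. Suppose the oracle correctly puts 1 before 2 and 3 before 4, and then wrongly puts 4 before 1. These three answers force the output $3,4,1,2$, which has four inversions.

Gui and Shen (2026) measure this effect by the *error amplification*, the mean number of wrong final decisions caused by one wrong answer. For entity resolution on $m$ records of one entity, they obtain less than 2 under a pivot order and $\Theta(m^{1/3})$ under a random order. For ranking they treat quicksort, whose amplification tends to 2, and leave random orders outside their analysis.

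We ask whether transitive ranking tolerates errors in general, or whether that tolerance depends on the pivots. Random order is a natural test: with a correct oracle, it needs only a logarithmic factor more queries than quicksort. We prove the following.

- **Size of one accepted error.** An accepted wrong comparison at rank distance $d$ splits the keys between its ends into two interleaved sets. It causes $\Theta(d^2/\log^4d)$ inversions (Theorem 3).
- **Nearly linear amplification.** Random-order ranking has amplification $\Theta(n/\log^3n)$ (Theorem 4).
- **Inverse-polylogarithmic loss at finite noise.** For $\varepsilon\ge1/n$, the inverted fraction decays only as a power of $1/\log(2/\varepsilon)$. No bound $O(\varepsilon^\alpha)$ with $\alpha>0$ holds uniformly in $n$ (Theorem 5).

Proofs are in Appendix A.

## 2 RELATED WORK

**Pruning implied questions.** The decoder, the single-error framework and the quicksort constants below are from Gui and Shen (2026), the closest earlier work. Querying a random question only when it is undetermined is the selective sampling rule of Cohn et al. (1994). Jamieson and Nowak (2011) apply this principle to rankings with geometric structure. On a tournament, the decoder is the ranked pairs rule of Tideman (1987) with random priorities.

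**Sorting with errors.** Alonso et al. (2004) analyze quicksort with unreliable comparisons. Ailon et al. (2008) show that quicksort is a 3-approximation, in expectation, for feedback arc set in tournaments. By the triangle inequality, it inverts an expected fraction at most $4\varepsilon$ of the pairs. Algorithms that use redundant comparisons attain $O(n)$ inversions at small constant noise (Braverman and Mossel, 2008; Geissmann et al., 2025). These guarantees rely on pivots or on redundancy, and our decoder has neither.

**Random acyclic graphs.** The correct answers that have arrived by a given time form the random graph of Barak and Erdős (1984); Foss et al. (2024) give a survey. The growth of reachable sets in this graph, including the threshold $\log d/d$, is well understood (Simon et al., 1993; Pittel and Tungol, 2001). We need the behavior beyond that threshold, where two reachable sets block each other. To follow it we adapt the threshold construction that Sellke (1983) introduced for epidemics.

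## 3 SETTING AND SPREADING LEMMA

**Keys, arcs and the decoder.** We identify the keys with their true ranks $1,\dots,n$. The answer on a pair is an arc $u\to v$, read as "$u$ precedes $v$". It is *forward* if $u<v$ and *backward*, hence wrong, otherwise.

Pairs arrive at independent standard exponential times, which puts them in uniformly random order. Let $G_t$ be the set of arcs that have arrived by time $t$. The decoder accepts an arriving arc unless it closes a directed cycle with accepted arcs. This gives the same output as skipping every implied pair, since an implied arc adds nothing to the transitive closure.

The final closure is a total order. Let $\rho(v)$ be the output rank of $v$, and let $I$ be the number of inversions. When answers are wrong independently with probability $\varepsilon$, the *risk* is $R(\varepsilon)=\mathbb E I$.

**Single-error damage.** Let $D(d)$ be the mean of $I$ when the only wrong answer is on a given pair at rank distance $d$. Lemma 2 shows that it depends only on $d$. For fixed $n$, two or more errors occur with probability $O(\varepsilon^2)$. So, as in the reduction lemma of Gui and Shen,
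$$R(\varepsilon)=\kappa_n\varepsilon+O(\varepsilon^2),\qquad \kappa_n=\sum_{d=1}^{n-1}(n-d)D(d).$$
The amplification is $\kappa_n/\binom n2$. Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Table 1.** Two query orders for ranking. The last column follows from Theorems 4 and 5.

| Quantity | Quicksort | Random order |
|---|---|---|
| Mean queries with a correct oracle | $\Theta(n\log n)$ | $\Theta(n\log^2n)$ |
| Chance that a lone error at distance $d$ is accepted | $2/(d+1)$ | $\Theta(\log d/d)$ |
| Mean inversions if it is accepted | $d$ | $\Theta(d^2/\log^4d)$ |
| Amplification | $\to2$ | $\Theta(n/\log^3n)$ |
| Inverted fraction, small $\varepsilon\ge1/n$ | $O(\varepsilon)$ | $(\log(1/\varepsilon))^{-\Theta(1)}$ |

Both parts of the paper use a standard birth-process estimate.

**Lemma 1 (Spreading).** *Let $F$ be a set of $f\ge1$ keys, all smaller than the $m$ keys of a set $J$. Let each forward arc from $F\cup J$ into $J$ be present independently with probability $p$. Let $\nu$ count the keys reachable from $F$, including $F$ itself.*

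*(i) If $p\ge1-e^{-t}$, then $\mathbb P(\nu<K)\le\binom Kf e^{-ft(m-K)}$ for every integer $K>f$.*

*(ii) If $p\le1-e^{-t}$ and $f=1$, then $\mathbb E\nu\le e^{tm}$ and $\mathbb E\nu^4\le24e^{4tm}$.*

## 4 ONE WRONG COMPARISON

Shift the labels so that the only backward arc is $d\to0$. Let $\sigma$ be the first time at which $G_t$ contains a forward path from $0$ to $d$.

In the *forced run*, the wrong arc is accepted at time 0. Among the keys $0,\dots,d$, let $U_t$ be those that $0$ reaches through accepted forward arcs at time $t$ of this run. Let $W_t$ be those that reach $d$ in the same way. The other keys of this range are *free*. The wrong answer places all of $W_t$ before all of $U_t$.

**Lemma 2 (Structure of the output).** *The sets $U_\infty$ and $W_\infty$ partition $\{0,\dots,d\}$, and the forced run has*
$$X=\#\{(u,w)\in U_\infty\times W_\infty:\ u<w\}$$
*inversions. In the ordinary run, the wrong arc is accepted with probability $\mathbb E[1-e^{-\sigma}]$, and $D(d)=\mathbb E[(1-e^{-\sigma})X]$.*

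The loss therefore depends on how far the two sets interleave.

**Theorem 3 (Size of one accepted error).** *With probability $1-O(d^{-0.01})$,*
$$c\,\frac{d^2}{\log^4d}\ \le\ X\ \le\ C\,\frac{d^2}{\log^4d}.$$

The mechanism is as follows. Near time $\log d/d$, the set $U_t$ becomes dense at the right end of $[0,d]$, and $W_t$ becomes dense at the left end. The two dense regions then advance toward each other. Let $g$ be the width of the gap between them.

Inside the gap, the density of $U_t$ falls off to the left at exponential rate $t$, so it is about $e^{-tg}$ at the left front. Behind that front few keys are free, and the density is frozen. Hence $tg$ decreases at $t$ times the speed of the left front, and likewise for the right front. Adding the two relations gives $2\,\partial_t(tg)=t\,\partial_tg$, so $t^2g$ is conserved.

Initially $t^2g\asymp\log^2d/d$. The gap closes when $tg\asymp1$, that is, at width $d/\log^2d$. The two sets mix in a window of this width, and $X$ is of the order of its square. Appendix A.2 makes each step rigorous.

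**Theorem 4 (Amplification of random-order ranking).** *For $d\ge2$, a lone wrong answer at rank distance $d$ is accepted with probability $\Theta(\log d/d)$, and $D(d)=\Theta(d/\log^3d)$. Consequently,*
$$\kappa_n\Big/\binom n2=\Theta\!\left(\frac{n}{\log^3n}\right).$$

In particular, random-order greedy can discard $\Theta(n/\log^3n)$ arcs on average from a tournament that one reversal would make acyclic.

## 5 FINITE NOISE

A first-order law describes a fixed $n$ as $\varepsilon\to0$. When errors are numerous they can block or overlap one another, and their total effect could be much smaller than the sum of their separate effects. The next theorem shows that the loss stays large.

**Theorem 5 (Inverse-polylogarithmic loss).** *Let $1/n\le\varepsilon\le1/2$ and $H=\log(2/\varepsilon)$. Then*
$$\frac{c}{H^{C}}\ \le\ \frac{R(\varepsilon)}{n^2}\ \le\ \frac{C\log H}{H}.$$

At $\varepsilon=1/n$, the oracle is wrong on about $n/2$ pairs and quicksort makes $O(n)$ inversions on average. Random order makes $n^2/\log^{O(1)}n$.

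The two-set description is unavailable here, so we work with displacements. Put $\Delta(v)=\rho(v)-v$ and $N(y)=\#\{v:|\Delta(v)|\ge y\}$. The main step says that if $N$ falls steeply just above a scale $y$, then it must rise substantially just below $y$.

**Lemma 6 (Displacements spread).** *Let $\gamma=10^{-5}$, and let $\Lambda$ be a sufficiently large constant. Let $j\ge1$ and $h$ be integers with $\Lambda(j+1)\le h\le1+\log n$, and suppose $\varepsilon\le e^{-(1-2\gamma)h}$. Put $y=n2^{-j}$, $k=ne^{-h}$ and $q=e^{\gamma h}$. Then*
$$\mathbb P\big(N(2y)\le k/q,\ \ N(y)\ge k,\ \ N(y/8)\le kq^4\big)\le8q^{-1/3}.$$

On this event few early arcs are rejected. A displaced key then drags along the keys that it reaches, which makes $N(y/8)$ too large. The difficulty is that displaced keys are selected by the process and might have unusually few outgoing arcs. We trace them back to wrong answers, which leaves few enough candidate sets for a union bound.

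## 6 DISCUSSION

Query counts give little warning of these effects. With a correct oracle, random order and quicksort differ by a factor $\log n$ in cost. Their first-order risks differ by a factor $n/\log^3n$.

Our results are asymptotic, and we have run no simulations to locate the sizes at which they become visible. They also assume a common error rate, whereas a real oracle may err less on distant pairs. Theorems 3 and 4 are sharp up to constants. In Theorem 5 the exponent $C$ given by the proof is very large, and the true power of $\log(1/\varepsilon)$ remains open.

# Supplementary Materials

## A Proofs

### A.1 Spreading

*Proof of Lemma 1.* By monotonicity we may take $p=1-e^{-t}$. Scan $J$ in increasing order, continuing with fictitious keys after its end. While $i$ keys have been reached, each new key is missed with probability $e^{-ti}$. So the scan spends $1+\lfloor E_i/(ti)\rfloor$ keys at count $i$, where the $E_i$ are independent standard exponentials.

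The sum $S=\sum_{i=f}^{K-1}E_i/i$ has the law of the $f$-th largest of $K-1$ independent standard exponentials (Rényi, 1953). If $\nu<K$, then $S>t(m-K)$. A union bound over sets of $f$ exponentials gives (i).

If $f=1$ and $\nu\ge K$, then $S\le tm$, which has probability $(1-e^{-tm})^{K-1}$. Thus $\nu$ is dominated by a geometric variable with mean $e^{tm}$. This gives (ii). ∎

### A.2 One wrong comparison

*Proof of Lemma 2.* Every directed cycle consists of the wrong arc and a forward path from $0$ to $d$. If the wrong arc arrives after $\sigma$, it is rejected and the output is correct. Otherwise the accepted arcs are those of the forced run. Its arrival time is independent of $(\sigma,X)$, which gives both expectations.

In the forced run, $U_t$ and $W_t$ are disjoint, and a forward arc is rejected exactly when it leads from $U_t$ to $W_t$ on arrival. For $0<v<d$, the arc $0\to v$ either puts $v$ in $U$ or finds it in $W$. Hence the final sets form a partition. No arc from $U_\infty$ to $W_\infty$ can have been accepted, and every other forward arc was accepted. This identifies the inverted pairs. ∎

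**Threshold representation.** For real $x$, put
$$a_t(x)=|U_t\cap[0,x)|,\quad b_t(x)=|W_t\cap(x,d]|,\quad A_t=ta_t,\quad B_t=tb_t.$$
Give each key $0<v<d$ independent standard exponentials $\xi_v,\eta_v$. Start from $U_0=\{0\}$ and $W_0=\{d\}$. Let a free key $v$ join $U$ as soon as $A_t(v)\ge\xi_v$, and join $W$ as soon as $B_t(v)\ge\eta_v$. One addition may trigger further additions to the same set at the same instant.

This process has the law of $(U_t,W_t)$. In the arc model, the history of the two sets reveals just one thing about pairs containing a free key: no forward arc has arrived from $U_t$ to a free key, or from a free key to $W_t$. So a free key $v$ joins $U$ directly at rate $a_t(v)$. Arcs between free keys are never rejected. Hence, when a key joins $U$ at time $t$, each larger free key follows it independently with probability $1-e^{-t}$. The rules for $W$ are symmetric.

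In the threshold model, the residuals $\xi_v-A_t(v)$ and $\eta_v-B_t(v)$ of the free keys are independent standard exponentials given the history. This yields the same transition rules.

We use three consequences of the representation:
$$\begin{aligned}v\in U_t&\ \Rightarrow\ \xi_v\le A_t(v),\\ v\in W_t&\ \Rightarrow\ \eta_v\le B_t(v),\\ v\text{ free}&\ \Rightarrow\ \xi_v>A_t(v)\text{ and }\eta_v>B_t(v).\end{aligned}\tag{1}$$

**The good event.** Let $d$ be large, and put $L=\log d$, $t_0=0.9L/d$ and $t_1=1.5L/d$. We require the following properties and their mirror images. Mirroring exchanges $x$ with $d-x$, $U$ with $W$, and $\xi$ with $\eta$.

- **(G1)** For every interval $J\subseteq[0,d]$ and all $\alpha,\beta\in[0,\infty]$, the number of keys $v\in J$ with $\xi_v\le\alpha$ and $\eta_v>\beta$ is within $L^{-4}\mu+L^7$ of $\mu=\operatorname{length}(J)(1-e^{-\alpha})e^{-\beta}$.
- **(G2)** $a_{t_0}(0.1d)\ge d^{0.08}$, $\ a_{t_0}(0.5d)\ge d^{0.44}$ and $a_{t_1}(0.6d)\le d^{0.95}$.

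For (G1), round the ends of $J$ to integers, and round $e^{-\alpha}$ and $e^{-\beta}$ to multiples of $1/d$. This changes $\mu$ by $O(1)$ and leaves $O(d^4)$ binomial counts. By Bernstein's inequality, each deviates by more than $L^{-4}\mu+L^7/2$ with probability at most $2e^{-cL^3}$.

For (G2), counting forward paths gives
$$\mathbb P(\sigma\le t_0)\le t_0(1+t_0)^{d-1}\le Ld^{-0.1}.\tag{2}$$
No arc is rejected before $\sigma$. So Lemma 1(i) with $f=1$ gives both lower bounds, except with probability $O(d^{-0.01})$. Lemma 1(ii) gives $\mathbb E a_{t_1}(0.6d)\le d^{0.9}$, and Markov's inequality gives the upper bound. The good event therefore has probability $1-O(d^{-0.01})$.

*Proof of Theorem 3.* We argue deterministically on the good event. Each estimate has a mirror image, which we also use.

*Step 1 (growth in space).* Let $t_1\le t\le L^3/d$ and $0.1d\le x\le y\le0.9d$. We claim that
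$$\log a_t(y)-\log a_t(x)\le t(y-x)+O(1),\tag{3}$$
with equality up to $O(1)$ if $A_t,B_t\le1/4$ on $[x,y]$.

Cut $[x,y)$ into $O(L^7)$ equal pieces $[z,z+\theta)$ with $t\theta\le L^{-4}$. By (1), a key of $U_t$ in such a piece has $\xi_v\le A_t(z+\theta)$. So (G1) gives
$$a_t(z+\theta)-a_t(z)\le(1+L^{-4})\,t\theta\,a_t(z+\theta)+L^7.$$
Since $a_t(z)\ge d^{0.08}$, the increment of $\log a_t$ is at most $t\theta+O(L^{-8})$. Summing proves (3).

Now assume $A_t,B_t\le1/4$ on $[x,y]$. By (1), a key of the piece with $\xi_v\le A_t(z)$ and $\eta_v>B_t(z)$ lies in $U_t$. Use (G1) and the inequality $(1-e^{-A})e^{-B}\ge A(1-A-B)$. The increment of $\log a_t$ is then at least
$$t\theta\,\big(1-A_t(z)-B_t(z)\big)-O(L^{-8}).$$
The bracket is at least $1/2$, so $A_t(z)=O(e^{-t(y-z)/2})$. Symmetrically, $B_t(z)=O(e^{-t(z-x)/2})$. Hence the terms $t\theta(A_t(z)+B_t(z))$ sum to $O(1)$, which proves the equality.

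*Step 2 (the fronts).* Let $r_t$ be the $\lceil1/(4t)\rceil$-th smallest key of $U_t$, or $+\infty$ if there is none. Let $\ell_t$ be the $\lceil1/(4t)\rceil$-th largest key of $W_t$, or $-\infty$ if there is none. Then $r_t$ is nonincreasing and $\ell_t$ is nondecreasing. For $t\le L^3/d$ we have $A_t<1/4$ up to $r_t$, and $A_t(r_t)\ge1/5$ when $r_t$ is finite.

By (G2), $r_{t_1}\ge0.6d$ and $\ell_{t_1}\le0.4d$. If $r_{t_1}>0.88d$, Step 1 on $[0.5d,0.88d]$ would give
$$\log a_{t_1}(0.88d)\ge(0.44+0.57)L-O(1)>L,$$
which is impossible. So $r_{t_1}\le0.88d$, and symmetrically $\ell_{t_1}\ge0.12d$.

Call $t\in[t_1,L^3/d]$ *open* if $\ell_t\le r_t$, and put $g_t=r_t-\ell_t$ and $M_t=tg_t$. The time $t_1$ is open, with $M_{t_1}\asymp L$. For every open $t$, Step 1 gives
$$\log A_t(x)=-M_t+t(x-\ell_t)+O(1)\qquad(\ell_t\le x\le r_t).\tag{4}$$

*Step 3 (freezing behind a front).* Let $s$ be open. For $v\le\ell_s$ we have $A_s(v)<1/4$ and $B_s(v)\ge1/5$. By (1), such a key lies in $W_s$ whenever $\eta_v\le1/5$ and $\xi_v>1/4$. Since $(1-e^{-1/5})e^{-1/4}>0.14$, (G1) gives
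$$b_s(v)\ge b_s(\ell_s)+(\ell_s-v)/8-L^7\ge(\ell_s-v)/8.$$

Let $x\le\ell_s$ and $t\ge s$. A key $v<x$ in $U_t\setminus U_s$ was free at time $s$. So it satisfies $\eta_v>s(\ell_s-v)/8$ and $\xi_v\le A_t(x)$. Apply (G1) to at most $L^3+1$ consecutive intervals of length at most $1/s$, and sum a geometric series. This gives
$$a_t(x)-a_s(x)\le\frac Cs\min\{1,A_t(x)\}\,e^{-s(\ell_s-x)/8}+L^{11}.\tag{5}$$

Suppose also that $t\le\min\{2s,L^3/d\}$. Take $x=\ell_s-k_0/s$ for a large absolute constant $k_0$. Then $x\ge0.1d$, and the right side of (5) is at most $a_t(x)/2$. Hence $A_t(x)\le4A_s(x)\le4A_s(\ell_s)$. With (3) and (4),
$$\log A_t(y)\le-M_s+t(y-\ell_s)+O(1)\qquad(\ell_s\le y\le r_s).\tag{6}$$

*Step 4 (the conserved quantity).* Fix a constant $M_*$ that is large relative to the absolute constants in the $O(\cdot)$ terms. Let $s\le L^3/(2d)$ be open with $M_s\ge M_*$. Put $\delta=M_s^{-1/2}$ and $t=(1+\delta)s$.

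At the midpoint of $[\ell_s,r_s]$, (6) gives $\log A_t\le-M_s/4+O(1)$, so $A_t<1/5$ there. Likewise $B_t<1/5$ there. The midpoint thus lies between $\ell_t$ and $r_t$, and $t$ is open.

By (4), $\log A_t(\ell_t)=-M_t+O(1)$. Bound this quantity above by (6). Bound it below by $\log A_s(\ell_t)$, which (4) evaluates. We obtain
$$s(\ell_t-\ell_s)-O(1)\le M_s-M_t\le t(\ell_t-\ell_s)+O(1).$$
Adding the mirror inequalities gives
$$s(g_s-g_t)-O(1)\le2(M_s-M_t)\le t(g_s-g_t)+O(1).$$
Substituting $g_s=M_s/s$ and $g_t=M_t/t$ and rearranging,
$$(1-\delta^2)M_s-O(1)\le(1+\delta)M_t\le\frac{(1+\delta)^2}{1+2\delta}M_s+O(1).$$
Since $\delta^2M_s=1$, this says $(1+\delta)M_t=M_s+O(1)$. Therefore
$$tM_t=sM_s\big(1+O(1/M_s)\big),\qquad \tfrac14\le\sqrt{M_s}-\sqrt{M_t}\le1.\tag{7}$$

Iterate from $s_1=t_1$, and stop at the first time $s_p=\tau$ with $M_\tau<M_*$. Write $M_i$ and $g_i$ for the values at $s_i$. The second part of (7) gives $\sum_{i<p}1/M_i=O(M_*^{-1/2})$ and $M_p\ge M_*/2$. The first part then keeps $s_iM_i$ within a factor 2 of $t_1M_{t_1}\asymp L^2/d$. By induction all times are $O(L^2/d)$, so every iteration is allowed. We conclude that
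$$\tau\asymp L^2/d,\qquad 1/s_i\asymp M_i/\tau,\qquad g_i\asymp M_i^2/\tau.\tag{8}$$

*Step 5 (counting inversions).* Put $z=\ell_\tau$. By (4) and its mirror image, $X\ge a_\tau(z)b_\tau(z)\ge c\tau^{-2}$.

For the upper bound, an inverted pair $(u,w)$ has $w\le z$, or $u\ge z$, or $u<z<w$. Hence
$$X\le\sum_{x\le z}a_\infty(x)+\sum_{x\ge z}b_\infty(x)+a_\infty(z)b_\infty(z).\tag{9}$$
The point $z$ lies in every interval $[\ell_{s_i},r_{s_i}]$. So $x\le z-2g_i$ implies $x\le\ell_{s_i}-g_i$. For such $x$, (4), (5) and (8) give
$$a_\infty(x)\le C\tau^{-1}M_ie^{-M_i/8}+L^{11}.\tag{10}$$
Taking $i=p$ and adding the at most $2g_p+1$ keys in $[z-2g_p,z]$ gives $a_\infty(z)=O(1/\tau)$. These keys therefore contribute $O(\tau^{-2})$ to the first sum in (9).

Assign every other key $x\le z$ to the least $i$ with $x\le z-2g_i$. Index $i$ receives $O(g_i)$ keys, because $g_{i-1}=O(g_i)$ and $d=O(g_1)$. By (10), these keys contribute at most
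$$C\tau^{-2}\sum_iM_i^3e^{-M_i/8}+dL^{11}=O(\tau^{-2}),$$
where the series is bounded by the second part of (7). The same bounds hold for $b_\infty$. So $X\asymp\tau^{-2}\asymp d^2/L^4$. ∎

*Proof of Theorem 4.* Bounded $d$ affects only the constants, so let $d$ be large. By (2) and Theorem 3, both $\sigma>t_0$ and $X\ge cd^2/L^4$ hold with probability $1-o(1)$. Lemma 2 gives the two lower bounds.

Let $t=8L/d$. By Lemma 1(i), the key $0$ reaches at least $d/2-1$ of the keys $1,\dots,d-1$ by forward arcs of $G_t$, except with probability $O(d^{-3})$. One of these keys has an arc of $G_t$ to $d$, except with probability $O(d^{-4})$. So $\mathbb P(\sigma>8L/d)=O(d^{-3})$.

It follows that $\mathbb E[1-e^{-\sigma}]=O(L/d)$. Since $X\le d^2$ always, Theorem 3 gives $\mathbb EX=O(d^2/L^4)$, and
$$D(d)\le(8L/d)\,\mathbb EX+O(1/d)=O(d/L^3).$$
Summing $(n-d)D(d)$ gives $\kappa_n\asymp n^3/\log^3n$. ∎

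A pair is queried in the noiseless run with the same probability $\mathbb E[1-e^{-\sigma}]$. Summing over pairs gives the query count in Table 1.

### A.3 Finite noise

We use three facts.

- For $s\le1$ and $\varepsilon\le1/2$, a pair gives a forward arc of $G_s$ with probability between $1-e^{-s/3}$ and $1-e^{-s}$. It gives a backward arc with probability at most $\varepsilon s$. Distinct pairs are independent.
- For real $0<m\le n$, there are at most $(en/m)^m$ sets of at most $m$ keys.
- Every permutation satisfies $I\le\sum_v|\Delta(v)|\le2I$ (Diaconis and Graham, 1977). In particular, $I\ge yN(y)/2$.

*Proof of Lemma 6.* Put
$$\lambda=y/8,\qquad t=\frac{h}{100y},\qquad T=\frac{q^6}{\lambda},\qquad f=\lceil kq^{-1/10}\rceil.$$
The hypotheses give $k\ge1/e$ and $\varepsilon n\le kq^2$. For large $\Lambda$, every fixed power of $hn/y=h2^j$ that occurs below is at most $q^{1/10}$. We also have $kq^6\le\lambda/100$ and $1/n\le t\le T\le1$.

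Assume the three inequalities in the statement. We derive a contradiction outside a few exceptional events.

*Step 1 (few arcs are rejected by time $t$).* Let $Y=\{v:|\Delta(v)|\ge2y\}$, and let $P$ be the set of ends of backward arcs in $G_t$. We have $\mathbb E|P|\le\varepsilon n^2t\le kq^3$. So $|P\cup Y|\le kq^5$, except with probability $1/q$.

Let $\phi_0(z)$ count the keys in $[z-4y,z]$ with a forward path to $z$ in $G_t$, including $z$. Put $\phi(z)=1+\sum\phi_0(z')$, where the sum runs over the forward arcs $z'\to z$ of $G_t$. These arcs are independent of the values $\phi_0(z')$ with $z'<z$. By the mirror image of Lemma 1(ii) and Minkowski's inequality,
$$\mathbb E\phi(z)^4\le C(nt)^4e^{0.16h}\le qe^{0.16h}.$$
So $\sum_z\phi(z)^4\le nq^2e^{0.16h}$, except with probability $1/q$. Hölder's inequality then gives
$$\sum_{z\in P\cup Y}\phi(z)\le(kq^5)^{3/4}\big(nq^2e^{0.16h}\big)^{1/4}\le ne^{-0.7h}.\tag{11}$$
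The mirror estimate costs another $1/q$.

Call a pair $w<v$ *blocked* when an accepted path leads from $v$ to $w$. Consider a pair blocked at time $t$ with $v,w\notin Y$. Its path contains a backward arc, so it meets $P\cup Y$. Up to its first key in $P\cup Y$, the path is forward. Every key $z'$ before that one lies outside $Y$, so
$$v\le z'<\rho(z')+2y\le\rho(w)+2y<v+4y.$$
Thus $v$ is counted in (11). Symmetrically, $w$ is counted in the mirror estimate. The number of blocked pairs at any time up to $t$ is therefore at most
$$n|Y|+n^2e^{-1.4h}\le2nk/q.$$

A forward arc is rejected only if its pair is blocked on arrival, and pairs that have not yet arrived do so at rate 1. Count these rejections up to time $t$, stopping if more than $2nk/q$ pairs become blocked. This count has mean at most $2ntk/q$. So, except with probability $2nt/\sqrt q\le q^{-1/3}$, at most $k/\sqrt q$ forward arcs are rejected by time $t$. Let $Z$ be the set of their heads.

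*Step 2 (tracing displaced keys to wrong answers).* At least $k/2$ keys have $\Delta\ge y$, or at least $k/2$ have $\Delta\le-y$. The model is invariant under reversing the true order and all arcs. We may therefore treat the first case and double the remaining exceptional probabilities.

Cut $(0,n]$ into $n/\lambda$ intervals of length $\lambda$. One of them, $(x-\lambda,x]$, contains at least $k\lambda/(2n)\ge2kq^{-1/10}$ of these keys, hence at least $2f-1$. Their output ranks exceed $x+7\lambda$, so $x+7\lambda<n$.

Let $Q=\{v:|\Delta(v)|\ge\lambda\}$, so that $|Q|\le kq^4$. Let $J_1$ be the set of keys in $(x+3\lambda,x+4\lambda]$ outside $Q$. It has at least $\lambda/2$ keys, all with output ranks in $(x+2\lambda,x+5\lambda)$.

Take a union bound over $x$, over the possible sets $Q$, and over sets of $f$ keys in $[1,x]$. The probability that some such set of $f$ keys sends no arc of $G_T$ into $J_1$ is at most
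$$(n/\lambda)\exp\!\big(2kq^4(h+1)-fq^6/6\big)\le1/q.$$
Outside this event, at least $f$ of our $2f-1$ keys $u$ have an arc $u\to v$ in $G_T$ with $v\in J_1$.

Each such arc was rejected, because $\rho(v)<\rho(u)$. So $G_T$ contains an accepted path from $v$ to $u$. Keep the part of this path after its last backward arc. Let $F$ be the $f$ smallest keys in the union of these parts.

Then $F\subseteq[1,x]$, and every key of $F$ has output rank above $x+2\lambda$. Every key of $F$ also has a *support*: an incoming arc of $G_T$ that is either backward, or forward with its tail in $F$. Choose one support for each key.

*Step 3 (supported sets spread).* Let $J_2$ consist of the keys in $(x,x+\lambda]$ that are neither in $Z$ nor tails of supports. Define $\nu$ as in Lemma 1, from $F$, $J_2$ and the forward arcs of $G_t$.

Every forward arc of $G_t$ into $J_2$ is accepted. So all $\nu$ keys have output rank above $x+2\lambda$ and lie in $Q$. Hence $\nu<K$, where $K=\lfloor kq^4\rfloor+1$. We bound the probability of this by a union bound over $x$, $F$, the supports and $Z$.

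Summed over $F$ and its possible supports, the probability that the supports lie in $G_T$ is at most
$$\binom nf(\varepsilon nT+fT)^f\le\big(enT(1+\varepsilon n/f)\big)^f\le q^{9f}.$$
Since $|Z|\le k/\sqrt q$, there are at most $\exp(2hk/\sqrt q)\le q^f$ choices for $Z$.

For fixed choices, $\nu$ depends on pairs that have a key in $J_2$, and no support is such a pair. Also $|J_2|-K\ge\lambda/2$. Lemma 1(i), with $t/3$ in place of $t$, bounds the conditional probability of $\nu<K$ by
$$(eK/f)^fe^{-ft\lambda/6}\le\big(q^5e^{-h/4800}\big)^f\le q^{-15f}.$$
The union bound is thus at most $(n/\lambda)q^{-5f}\le1/q$.

All exceptional events together have probability at most $q^{-1/3}+7/q\le8q^{-1/3}$. ∎

*Proof of Theorem 5, lower bound.* We first find some keys with large displacement. We then choose a scale at which Lemma 6 applies unless the loss is large.

*Initial displacements.* Let $V$ count the wrong pairs at distance at least $n/2$ that arrive before every other pair sharing a key with them. These pairs are disjoint, and their arcs are accepted. Each contains a key with $|\Delta|\ge n/4$, so $N(n/4)\ge V$.

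There are at least $(n^2-1)/8$ candidate pairs, and each counts with probability $\varepsilon/(2n-3)$. Hence $\mu=\mathbb EV\ge\varepsilon n/16\ge1/16$.

For two disjoint candidates, ignore the four pairs that meet both. This shows that both count with probability at most $\varepsilon^2/(2n-7)^2\le25\varepsilon^2/(2n-3)^2$. So $\mathbb EV^2\le\mu+25\mu^2\le41\mu^2$, and the Paley–Zygmund inequality gives
$$\mathbb P\big(N(n/4)\ge\varepsilon n/32\big)\ge1/164.\tag{12}$$

*Choice of scale.* For $i\ge0$, put $h_i=\lceil\log(n/N(n2^{-i}))\rceil$, allowing the value $\infty$. We have $h_0=\infty$, and on the event in (12) we have $h_2\le H+4$. On this event let $j$ minimize $(h_j+j+1)(1+\gamma)^j$, and put $h=h_j$. Then $j\ge1$, $h\le1+\log n$, and
$$(h+j+1)(1+\gamma)^j\le(H+7)(1+\gamma)^2.\tag{13}$$

Suppose $h\ge\Lambda(j+1)$. For large $\Lambda$, (13) gives $\varepsilon\le e^{-(1-2\gamma)h}$. Comparing the minimum with the values at $j-1$ and $j+3$ gives
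$$h_{j-1}-1\ge(1+\gamma)h,\qquad h_{j+3}-1\ge(1-3\gamma)h-j-5\ge(1-4\gamma)h.$$
Since $ne^{-h_i}\le N(n2^{-i})\le ne^{1-h_i}$, the event of Lemma 6 occurs for this pair $(j,h)$. Summed over all admissible pairs, these events have probability at most $\sum_{h\ge\Lambda}8he^{-\gamma h/3}$. For large $\Lambda$ this is below $1/328$.

So, with probability at least $1/328$, both (13) and $h<\Lambda(j+1)$ hold. By (13), $j\le C\log(H+7)$. Therefore
$$I\ge\tfrac12\,n2^{-j}\cdot ne^{-\Lambda(j+1)}\ge c\,n^2H^{-C}.$$
Taking expectations proves the lower bound. ∎

*Proof of Theorem 5, upper bound.* We may assume that $H$ is large. Put $t=H/(2n)\le1$. Let $Q$ be the set of keys from which a forward path of $G_t$, possibly empty, leads to the tail of a backward arc of $G_t$. Counting paths gives
$$\mathbb E|Q|\le n\,e^{nt}\,\varepsilon nt=O(nH\sqrt\varepsilon)=O(n/H).$$
Every rejected forward arc of $G_t$ has its head in $Q$.

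Let $m=\lceil20n\log H/H\rceil$. Consider two sets of $m$ keys, the first entirely below the second. The probability that some two such sets are joined by no forward arc of $G_t$ is at most
$$(en/m)^{2m}e^{-tm^2/3}\le H^{-m}\le1/H.$$
Suppose that this does not happen.

For each integer $x$, the sets $\{v:v\le x<\rho(v)\}$ and $\{v:\rho(v)\le x<v\}$ have a common size $m_x$. Every forward arc from the first set to the second is rejected. Hence $G_t$ has no forward arc from the first set to the part of the second outside $Q$, and so $m_x\le m+|Q|$. It follows that
$$I\le\sum_v|\Delta(v)|=2\sum_xm_x\le2n(m+|Q|).$$
Taking expectations, and using $I\le n^2$ on the exceptional event, gives $R(\varepsilon)=O(n^2\log H/H)$. ∎
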